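# The Depth of a Flat Graph: A Two-Thirds Law for Nested Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph pooling is expected to help on graphs with hierarchical structure. To identify such graphs, Sbicego, Dong and Thanou fit a nested Stochastic Block Model (SBM) and record its number of finest blocks and its number of levels. We determine what these descriptors return on a graph that has communities but no hierarchy. On a large dense planted partition with $B$ interchangeable clusters, the optimal fit recovers the clusters exactly. It then builds a hierarchy in which a level of $b$ blocks is followed by one of $(1+o(1))b^{2/3}$ blocks, so the reported depth is $\log_{3/2}\log B+O(1)$. Under mild conditions, assortative clusters force asymptotically at least this depth however they are connected, while the fit omits about a third of the levels of a planted binary hierarchy. Finally, connected bounded-degree planar graphs on $N$ nodes, with average degree at least a constant above two, all receive depth at least $(1-o(1))\log_2\log N$.

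## 1 Introduction

Hierarchical Graph Neural Networks (GNNs) are designed for graphs organized at several scales, so evaluating them requires knowing which benchmarks contain such graphs. Sbicego, Dong and Thanou [1] propose two descriptors for this purpose, both read off a degree-corrected nested SBM [2, 3]. The *substructure count* is the number of blocks at the finest level, and the *substructure depth* is the number of levels. They use these to separate flat from hierarchical datasets and to interpret the gains of their PSA-GNN architecture.

A descriptor is hard to interpret without its value under a null model. For depth, the natural null model has clusters that are all related to each other in the same way. Its true depth is two: the clusters and the whole graph. Schaub, Li and Peel [4] observed numerically that the nested SBM adds further levels to a union of 64 cliques. To our knowledge, it has not been determined how many levels the optimal fit adds, how large they are, or whether they persist with noise and unlimited data.

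We therefore ask: **how deep is a flat graph?** Our contributions are the following.

- **Consistency of the Count (Section 3.1).** On dense block models with equal expected degrees, the finest level of the fit is exactly the planted partition. No bound is imposed on the number of fitted blocks or levels.
- **A Two-Thirds Law (Section 3.2).** On flat models we determine the asymptotic level sizes, and the depth up to an additive constant. The leading terms do not depend on the noise level.
- **General Cluster Arrangements (Section 4.1).** Assortativity alone forces a comparable depth, and planted levels can be skipped.
- **Sparse Graphs (Section 4.2).** On bounded-degree graphs excluding a minor, we compute the best description length at each fixed depth up to $O(N)$, and deduce that the fitted depth diverges.

## 2 Background

**Notation.** Let $G=(V,E)$ be a simple graph with $N$ nodes and $M$ edges. We write $d_v$ for the degree of a node and $d_r$ for the degree sum of a node set $r$. Logarithms are natural unless a base is shown. Let $Q(n,x)=\binom{n+x-1}{x}$, the number of ways to write $x$ as an ordered sum of $n$ nonnegative integers.

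**Hierarchies.** A hierarchy of depth $L$ is a chain of increasingly coarse partitions of $V$ with $B_1>\dots>B_L=1$ blocks. Each level has one *entry* for every unordered pair of blocks $r,s$, with $r=s$ allowed. Its value $x_{rs}$ is the number of edges between $r$ and $s$, or inside $r$ if $r=s$.

The *step* from level $j$ to level $j+1$ collects the blocks into *groups*, where group $R$ contains $n_R$ blocks. A pair of groups $\alpha=\{R,S\}$ is a *cell*. It contains $n_\alpha=n_Rn_S$ entries of level $j$, or $n_\alpha=\binom{n_R+1}{2}$ if $R=S$. Their sum is $x_\alpha$. Dividing $b$ objects into groups of sizes $n_1,\dots,n_g$ has partition cost
$$\Pi=\log\frac{b!}{\prod_R n_R!}+\log\binom{b-1}{g-1}+\log b .$$

**Definition 1 (Nested fit, following [3]).** The description length of a hierarchy is $\Sigma=\sum_{j=0}^{L-1}\Sigma_j$, where
$$\Sigma_0=\log\frac{\prod_r d_r!}{\prod_v d_v!\,\prod_{r\le s}x_{rs}!\,\prod_r2^{x_{rr}}}+\sum_r\log Q(|r|,d_r)+\Pi_0,$$
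$$\Sigma_j=\sum_\alpha\log Q(n_\alpha,x_\alpha)+\Pi_j\qquad(j\ge1).$$
In $\Sigma_0$ the blocks are those of level 1, and $\Pi_0$ is the cost of partitioning the nodes. In $\Sigma_j$ the cells and the partition are those of step $j$. A *fit* is any hierarchy minimizing $\Sigma$. Its count is $B_1$ and its depth is $L$.

The middle term of $\Sigma_0$ is the uniform degree prior of [3]. We return to this choice in Section 6.

**Definition 2 (Block models).** A *block model* has $B\ge2$ clusters of sizes $\pi_aN+O(1)$, with $\pi_a>0$. Edges appear independently, with probability $p_{aa'}\in(0,1)$ between clusters $a$ and $a'$. We require distinct rows of $(p_{aa'})$ and equal expected degrees: $\sum_{a'}p_{aa'}\pi_{a'}$ does not depend on $a$. The *flat model* with signal $\theta>0$ has
$$\pi_a=1/B,\qquad p_{aa'}=p\,(1+\theta B\,\mathbf 1_{a=a'}).$$

In the flat model, a fraction $1/(1+\theta)$ of the edges is uniform background noise. "With high probability" (w.h.p.) refers to $N\to\infty$ with the model fixed. In this limit, the planted entries divided by $M$ converge to a positive *limit array* $y$.

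**Assortativity.** An array is *$\gamma$-assortative* if every block keeps at least a fraction $\gamma>0$ of its degree sum inside: $2x_{rr}\ge\gamma(2x_{rr}+\sum_{s\ne r}x_{rs})$. Merging blocks preserves this property.

## 3 From Flat Communities to Fitted Hierarchies

We first show that the fit finds the right clusters. The levels above them then solve a deterministic optimization problem, which we analyze for the flat model. All proofs are in the appendix.

### 3.1 Recovering the Substructure Count

**Proposition 3.** In any block model, w.h.p. the first level of every fit is the planted partition.

For a step applied to a positive array $y$, let $\bar y_\alpha$ be the mean entry of cell $\alpha$, and define
$$J=\underbrace{\sum_\alpha\sum_{i\in\alpha}\log\frac{\bar y_\alpha}{y_i}}_{D}+\underbrace{\sum_\alpha\psi(n_\alpha)}_{\Psi}+\Pi,\qquad \psi(n)=\log\frac{n^ne^{1-n}}{(n-1)!}.$$
The distortion $D\ge0$ charges for unequal entries within a cell. The overhead $\Psi$ charges about $\frac12\log n_\alpha$ per cell. The next step is applied to the array of cell sums.

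**Proposition 4.** In any block model, w.h.p. the steps of every fit minimize the total cost $\sum J$ among all hierarchies on the limit array.

This objective does not involve $N$. The penalty for an unnecessary level therefore stays bounded as the amount of data grows.

### 3.2 Substructure Depth of Flat Graphs

Suppose that $b$ flat clusters are collected into $g$ equal groups. Each diagonal cell mixes large within-cluster entries with small between-cluster entries, which favors small groups. The overhead favors few groups. To leading order the step costs
$$\frac{b^2}{2g}\log g+\frac{g^2}{2}\log\frac bg,$$
which is smallest at $g\sim b^{2/3}$. Our main result shows that this calculation describes the joint optimum over all hierarchies, including those with unequal groups or with steps that merge only a few blocks.

**Theorem 5 (Two-thirds law).** For all $\theta,\varepsilon>0$ there are $b_0=b_0(\theta,\varepsilon)$ and $C=C(\theta)$ with the following property. In every flat model with signal $\theta$, w.h.p. every fit has $B_1=B$ and
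$$\bigl|L-\log_{3/2}\log B\bigr|\le C .$$
Moreover, whenever $B_j\ge b_0$, the group sizes of step $j$ differ by at most one, and
$$(1-\varepsilon)B_j^{2/3}\le B_{j+1}\le(1+\varepsilon)B_j^{2/3}.$$

The added groups are arbitrary, since permuting the clusters leaves the limiting cost unchanged. The fit nevertheless prefers them strongly. The proof shows that the true two-level hierarchy loses by $(\frac12+o(1))B^2\log(1+\theta)$ nats as $B$ grows. The effect also appears at small counts. For $B=24$ and $\theta=1$, direct evaluation of $J$ shows that inserting four groups of six clusters saves about 19 nats.

## 4 Characterizing Substructure Depth beyond Flat Models

### 4.1 Assortative Clusters and Planted Hierarchies

The next result is deterministic and assumes nothing about the pattern of connections between clusters.

**Theorem 6.** Let a fit of any graph have count $B\ge2$. Suppose its first level is $\gamma$-assortative and has $x_{rr}\ge B$ for every block. Let $x_{\min}$ be its smallest first-level entry, and put $\Lambda=\log\frac{B(1+M)}{1+x_{\min}}$. Then, for all $j<L$,
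$$B_{j+1}\ge c\,B_j^{2/3}\Lambda^{-1/3},\qquad\text{and}\qquad L\ge\log_{3/2}\frac{\log B}{\log(2+\Lambda)}-C,$$
where $c,C>0$ depend only on $\gamma$.

If $\Lambda=O(\log B)$, this gives $L\ge(1-o(1))\log_{3/2}\log B$. By Proposition 3, the conclusion holds w.h.p. for all $\gamma$-assortative block models whose cluster sizes and edge probabilities vary by factors polynomial in $B$. This includes dense versions of the ring, bipartite and uneven arrangements in [1]. Flat models show that the bound is asymptotically sharp.

The same cost trade-off can also remove levels that are present.

**Theorem 7.** Consider a block model whose equally sized clusters are the leaves of a rooted tree. Suppose $p_{aa'}$ depends only on the lowest common ancestor of $a,a'$ and does not increase toward the root. Assume that the limit array is $\gamma$-assortative and that $\max p_{aa'}/\min p_{aa'}\le B^K$. Then w.h.p. every level of every fit satisfies
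$$B_j\ge B-CB^{5/6}\log B\qquad\text{or}\qquad B_j\le CB^{2/3}\log^2B,$$
where $C=C(\gamma,K)$.

For example, take a complete binary tree whose edge probability drops by a factor of four at each level. The first $(\frac13-o(1))\log_2B$ planted levels above the clusters are all absent from the fit.

### 4.2 Sparse Graphs

Large depth can also arise without planted clusters.

**Theorem 8.** Let $G$ be connected with maximum degree at most $\Delta$, and let $N$ be sufficiently large.

1. Every hierarchy of depth $L$ satisfies $\Sigma\ge N\log N+2^{1-L}(M-N)\log N-CN$.
2. If $G$ has no $K_h$ minor and $N^{2^{1-L}}\ge\log N$, some hierarchy of depth $L$ satisfies $\Sigma\le N\log N+2^{1-L}(M-N)\log N+CLN$.
3. If $G$ has no $K_h$ minor and $M\ge(1+\varepsilon)N$, every fit satisfies
$$B_1\ge N/(\log N)^C,\qquad L\ge\log_2\log N-\log_2\log\log N-C.$$

The constants depend only on those of $\Delta,h,\varepsilon$ that occur in the hypotheses.

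Each additional level thus halves the term $(M-N)\log N$. Square grids, ladders and chains of fused hexagons all receive unbounded depth.

### 4.3 Interpreting the Descriptors on Benchmarks

These results suggest comparing a reported depth with that of a flat model having the same count and noise. In [1], CO-RB is classified as hierarchical, with an average of 22.7 substructures on four levels. The example after Theorem 5 shows that a comparable count can produce extra levels without any hierarchy. The molecular benchmarks are classified as flat, whereas Theorem 8 shows that a long enough planar molecule with a positive density of rings would be classified as deep. The performance gains measured in [1] are unaffected, but depth alone cannot attribute them to nested organization rather than to the presence of clusters.

## 5 Related Work

**Nested block models.** Peixoto introduced the nested model to raise the number of resolvable blocks from order $\sqrt N$ to order $N/\log N$ [2, 3]. His calculation places a prescribed regular tree above a planted partition, so the idea that extra levels can compress a flat model is already present there. The closest work to ours is [4], which exhibits the resulting spurious hierarchy on disjoint cliques and proposes a definition of hierarchy that excludes it. We optimize over all hierarchies in the presence of noise and obtain the level sizes and the depth.

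**Model selection and spurious structure.** Consistency of the number of blocks is known for penalized likelihoods and penalized marginal likelihoods of non-nested models [5, 6]. Proposition 3 treats the nested degree-corrected objective with no added penalty. Recursive partitioning can recover planted binary trees [7], so Theorem 7 reflects the objective rather than a lack of information. Theorem 8 parallels the observation that lattices have high modularity [8].

## 6 Conclusion

On flat block models, the substructure count is correct, while the substructure depth is a function of the count up to an additive constant. Assortative clusters force large depth in general, as does planarity in large sparse graphs with many cycles.

Our results concern exact minimizers, whereas software searches heuristically, and our constants are not tuned to benchmark sizes. Proposition 3 is proved for dense graphs and the uniform degree prior. For sparser graphs or other degree priors, the analysis behind Theorems 5 and 7 applies provided that the clusters are recovered. Theorems 6 and 8 also hold for the degree hyperprior of [3], because the first leaves $\Sigma_0$ unchanged and the second uses only that the degree cost lies in $[0,CN]$. The exact depth assigned to a planted binary hierarchy remains open.

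## Appendix Overview

- **Appendix A: Proofs for the Substructure Count.** Propositions 3 and 4.
- **Appendix B: Proof of the Two-Thirds Law.** Theorem 5.
- **Appendix C: Proofs beyond Flat Models.** Theorems 6, 7 and 8.

**Conventions.** Positive constants $c,C$ may change between occurrences. In Appendix A they may depend on the entire block model. In Appendix B they depend only on $\theta$. Stirling's formula gives
$$\psi(n)=\tfrac12\log n+1-\tfrac12\log2\pi-\epsilon_n,\qquad0<\epsilon_n<\tfrac1{12n}.\tag{1}$$
Together with $\psi(1)=0$, this implies $\psi(n)\ge\frac12\log n$.

## A Proofs for the Substructure Count

### A.1 Proof of Proposition 3

We compare each hierarchy with the planted two-level hierarchy, whose quantities carry a star. Let $b$ be the competitor's count, and let $T=\binom{B+1}2$.

**A mixture representation.** Start with mass one at the top of the hierarchy. Divide the mass of each cell among its entries using an independent uniform point of the simplex. This produces random masses $Y_i$ on the first-level entries. The Dirichlet moment formula telescopes to
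$$\mathbb E_Y\prod_iY_i^{x_i}=\frac{\prod_ix_i!}{M!\prod_\alpha Q(n_\alpha,x_\alpha)},$$
where $\alpha$ runs over the cells of all steps.

For $i=\{r,s\}$, put $m_i=|r||s|$, or $m_i=|r|^2/2$ if $r=s$. Let $p_{uv}$ be the probability for the clusters of $u,v$, including when $u=v$, and let $\bar M=\frac12\sum_{u,v}p_{uv}$. For a node pair in entry $i$, put $q_{uv}=q_i=\bar MY_i/m_i$. Up to a factor depending only on $G$ and the model, $e^{-\Sigma}$ equals $FZe^{-\sum_j\Pi_j}$, where
$$F=\prod_r\prod_{z=0}^{d_r-1}\Bigl(1+\frac z{|r|}\Bigr)^{-1},\qquad Z=\mathbb E_Y\prod_{uv\in E}\frac{q_{uv}}{p_{uv}}.$$

Let $\chi(z)=(1+z)\log(1+z)-z$. By the trapezoid rule, block $r$ contributes
$$-|r|\,\chi(d_r/|r|)+\tfrac12\log(1+d_r/|r|)+O(1)$$
to $\log F$. Convexity of $\chi$ gives $F\le C^bN^{b/2}e^{-N\chi(2M/N)}$. The mean degrees of the planted clusters have order $N$ and differ by $O_P(1)$. Since $\chi''(z)=1/(1+z)$, we get $F^*\ge N^{B/2}e^{-N\chi(2M/N)-O_P(1)}$.

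Next, $1/Z^*$ is $Q(T,M)$ times a multinomial probability with $M$ trials and $T$ class probabilities bounded away from zero. That probability is $O(M^{-(T-1)/2})$, so $Z^*\ge cN^{1-T}$. By Markov's inequality, it suffices to prove
$$\sum C^bN^{(b-B)/2+T-1}\,e^{\Pi_0^*-\sum_j\Pi_j}\,\mathbb E_GZ\longrightarrow0,\tag{2}$$
where the sum runs over hierarchies with an incorrect first level.

**The first moment.** Independence of the edges gives
$$\mathbb E_GZ=\mathbb E_Y\prod_{u<v}(1+q_{uv}-p_{uv}).$$
Put $\delta_{uv}=\min(|q_{uv}-p_{uv}|,1)$ and $U=\sum_{u,v}\delta_{uv}^2$, including $u=v$. Since $\sum_{u,v}q_{uv}=\sum_{u,v}p_{uv}$, we have $\sum_{u<v}(q_{uv}-p_{uv})\le\frac12\sum_u\delta_{uu}$. Cauchy–Schwarz over the $Bb$ block–cluster intersections gives $\sum_u\delta_{uu}\le\sqrt{BbU}$. Using $1+z\le e^{z-c\min(z^2,1)}$ for $z\ge-1$, we obtain
$$\mathbb E_GZ\le C^b\,\mathbb E_Ye^{-cU}.\tag{3}$$

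Assign each block to a cluster containing the largest number of its nodes. Let $f$ count the nodes outside the cluster assigned to their block. Within each block, take a maximal family of disjoint pairs of nodes from different clusters. There are at least $f/2$ such pairs in total. The two nodes of a pair have equal rows of $q$ and different rows of $p$, so they contribute at least $cN$ to $U$. Also, the assigned cluster contains at least a fraction $1/B$ of each block. Averaging the two resulting bounds,
$$U\ge cfN+c\sum_im_i\min\bigl((q_i-p_i)^2,1\bigr),\tag{4}$$
where $p_i$ is the probability between the assigned clusters.

**A density bound.** For any proper subset $\mathcal I$ of the entries of a level, the logarithms of their masses have joint density at most one. We prove this downward from the top, where $\mathcal I$ is empty.

Suppose a cell with $n$ entries meets $\mathcal I$ in $s<n$ entries, whose proportions are $z_1,\dots,z_s$. Given the level above, their logarithmic masses have density
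$$\frac{(n-1)!}{(n-1-s)!}\,z_1\cdots z_s\,\Bigl(1-\sum_iz_i\Bigr)^{n-1-s}.$$
This is a multinomial probability, hence at most one. The cells contained in $\mathcal I$ form a proper subset of the level above. Passing from their logarithmic masses to those of their entries multiplies the density by $(n-1)!\,z_1\cdots z_n\le1$ per cell. This completes the induction.

Now let $\phi_i=\exp(-cm_i\min((q_i-p_i)^2,1))$. If $C\sqrt{\log(1/\tau)/m_i}<1$, the event $\phi_i>\tau$ confines $\log Y_i$ to an interval of at most that length. Hence
$$\mathbb P(\phi_i>\tau_i\text{ for all }i\in\mathcal I)\le\prod_{i\in\mathcal I}\min\Bigl(1,C\sqrt{\log(1/\tau_i)/m_i}\Bigr).$$
Integrate over $\tau\in(0,1)^{\mathcal I}$ and use $m_i\ge\frac12$. With (3) and (4), this gives
$$\mathbb E_GZ\le C^be^{-cfN}\xi,\qquad\xi=\prod_{i\in\mathcal I}\min\bigl(1-c,\,Cm_i^{-1/2}\bigr).$$

**Counting competitors.** Fix $b$ and $f$. The ordered partitions with a given cluster–block intersection table $(n_{ar})$ have total weight
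$$\sum e^{\Pi_0^*-\Pi_0}=\frac{\prod_r|r|!}{\prod_{a,r}n_{ar}!}\cdot\frac{\binom{N-1}{B-1}}{\binom{N-1}{b-1}}\le b!\,C^bN^{f+B-b}.$$
To specify a table, choose the assigned clusters, the cluster and block of each misplaced node, and the remaining entry of each block. At least $B-f$ of these last entries are determined by the cluster sizes. There are thus at most $B^b(Bb)^fN^{b-B+f}$ tables, so the unordered partitions have total weight at most $C^bN^{4f}$.

Since $e^{-\Pi}$ is a probability distribution on ordered partitions, summing over the upper levels contributes a factor of at most one. The contribution of $(b,f)$ to (2) is therefore at most
$$C^bN^{(b-B)/2+T-1+4f}e^{-cfN}\max\xi .$$
There are three cases.

- If $b\ge\log^2N$, let $\mathcal I$ contain all off-diagonal entries. Then $\xi\le e^{-cb^2}$, and the contribution is smaller than every power of $N$.
- If $b<\log^2N$ and $f\ge1$, the contribution is at most $e^{O(\log^3N)-cN}$.
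- Otherwise $f=0$ and $B<b<\log^2N$. Choose a largest block in each cluster, of size at least $cN/b$. Let $\mathcal I$ contain the entries involving a chosen block. Then $\xi\le(Cb/N)^{T+B(b-B)/2}$. Since $B\ge2$, the contribution is at most $N^{-1+o(1)}$.

The first two cases contain $O(N^2)$ pairs $(b,f)$, and the last contains at most $\log^2N$. This proves (2). ∎

### A.2 Proof of Proposition 4

By Proposition 3, we may fix the first level. All its entries tend to infinity, so
$$\log Q(n_\alpha,x_\alpha)=(n_\alpha-1)\log x_\alpha-\log(n_\alpha-1)!+o(1).$$
The main term equals
$$\sum_{i\in\alpha}\log\frac{\bar x_\alpha}{x_i}+\psi(n_\alpha)+\Bigl[\sum_{i\in\alpha}(1+\log x_i)-(1+\log x_\alpha)\Bigr].$$
Summed over cells and steps, the brackets telescope to a quantity independent of the hierarchy. The cost $J$ is continuous and invariant under scaling of the array. There are finitely many hierarchies on $B$ blocks, so w.h.p. every minimizer for $x$ is a minimizer for $y$. ∎

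## B Proof of the Two-Thirds Law

We first solve a relaxation in which each step chooses its block weights freely. We then show that the true optimum stays close to the relaxed one at every level.

For a step from $b$ blocks to $g$ groups, write $k=b^{1/3}$ and $\ell=\log k$. Asymptotics refer to $b\to\infty$. A step is *equitable* if its group sizes differ by at most one, and *lazy* if $g>b/2$.

### B.1 Reduction to Weights

Give each block the weight $w_r$, its fraction of the planted clusters. Up to scaling, every coarsening of the flat array has the form
$$y_{rs}=2w_rw_s\quad(r\ne s),\qquad y_{rr}=w_r(w_r+\theta).$$
Let $W_R=\sum_{r\in R}w_r$ and $\bar w_R=W_R/n_R$. Define
$$\lambda(w)=\log(1+\theta/w),\qquad t(n)=\tbinom{n+1}2-1,$$
$$\beta(n)=n-1+\log2-\tbinom{n+1}2\log(1+1/n).$$
Then $\beta(n)\ge0$ and $\beta(n)=n/2+O(1)$. Substituting the array into $D$ gives
$$D=H+\sum_R\bigl[t(n_R)\lambda(W_R)+\beta(n_R)\bigr]+\Phi(W)-\Phi(w),$$
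where
$$H=(b+1)\sum_R\sum_{r\in R}\log\frac{\bar w_R}{w_r}\ge0,\qquad\Phi(w)=\sum_r\bigl(\lambda(w_r)+1-\log2\bigr).$$
The terms $\Phi$ telescope. We may therefore take the cost of a step to be $H+I$, with
$$I(n,W)=\sum_R\bigl[t(n_R)\lambda(W_R)+\beta(n_R)\bigr]+\Psi+\Pi .$$

Suppose $g_2$ groups are not singletons. They contain at least $b-g$ blocks and meet at least $gg_2/2$ cells. Since $\lambda(W_R)\ge\lambda(1)>0$,
$$I\ge c\Bigl(\sum_{n_R\ge2}n_R^2+gg_2\Bigr)\ge c\Bigl(\frac{(b-g)^2}{g_2}+gg_2\Bigr)\ge c(b-g)\sqrt g.\tag{5}$$

### B.2 The Relaxed Problem

Set $u(1)=0$ and $u(b)=\min\{I(n,W)+u(g)\}$. The minimum runs over $g<b$, positive integers $n_1,\dots,n_g$ with sum $b$, and *all* probability vectors $W$, with $0\cdot\infty=0$. It is attained by lower semicontinuity. The *excess* of a step is $I(n,W)+u(g)-u(b)\ge0$. Every actual hierarchy on $b$ blocks satisfies
$$\text{cost}=u(b)+\sum_{\text{steps}}(\text{excess}+H).\tag{6}$$

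**Lemma 9.** For large $b$, the following hold.

1. A lazy step has excess at least $cb$.
2. A step with excess $O(k^2)$ has $g\sim k^2$ and $n_R\sim k$, uniformly in $R$.
3. If some step with $g$ groups has zero excess, then every equitable step with $g$ groups and $W_R=(1+O(1/k))/g$ has excess $O(k^2)$.

*Proof.* We first prove parts 2 and 3 for non-lazy steps. Part 1, proved last, removes that restriction.

An equitable step with $g=\lfloor k^2\rfloor$ and uniform $W$ has $I\sim\frac32k^4\ell$. Repeating such steps gives
$$u(b)\le(\tfrac32+o(1))k^4\ell.\tag{7}$$
For $t,\nu,W>0$ and $z=\nu W/t$, we will use the identity
$$t\lambda(W)+\nu W=t\log\frac{e\theta\nu}t+t\log\Bigl(1+\frac W\theta\Bigr)+t(z-1-\log z).\tag{8}$$
Its last two terms are nonnegative.

**The number of groups.** A non-lazy step with excess $O(k^2)$ has $I\le(\frac32+o(1))k^4\ell$. By (5), $g_2\ge ck^2/\ell$. It follows that $g=O(k^2\ell^2)$ and $\sum_Rn_R^2=O(k^4\ell)$. The groups with $k/\ell^3\le n_R\le k\ell^2$ therefore contain $(1-o(1))b$ blocks. Let $g'\le g$ be their number.

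Apply (8) to these groups with $\nu=k^4$. Using Cauchy–Schwarz and $\Psi\ge\frac g2\sum_R\log n_R$, we get
$$I\ge(1-o(1))\,\ell\Bigl(\frac{k^6}{g'}+\frac{gg'}2\Bigr)-k^4 .$$
The function $1/z+z^2/2$ has its unique minimum $3/2$ at $z=1$. Hence $g'\sim k^2$, and then $g\sim k^2$.

**The group sizes.** Fix this $g$, and put $a=\lfloor b/g\rfloor\sim k$ and $\nu=g\,t(a)$. Define
$$f(n)=\max\Bigl\{t(n)\log\frac{e\theta\nu}{t(n)},\ t(n)\lambda(1)\Bigr\}+\frac{g-1}2\log n+\beta(n)+\psi\Bigl(\tbinom{n+1}2\Bigr)-\log n!-\frac g{n^2},$$
where the maximum is zero for $n=1$. We have $\sum_{R<S}\epsilon_{n_Rn_S}\le g\sum_Rn_R^{-2}$. Thus (1) and (8) give
$$I(n,W)\ge K(b,g)+\sum_Rf(n_R),\tag{9}$$
where $K(b,g)$ collects $-\nu$ and the terms of $\Psi$ and $\Pi$ that do not depend on $n$. For the equitable steps in part 3, we have $z=1+O(1/k)$ in (8). Every discarded term is then $O(1)$ per group, so (9) holds with equality up to $O(g)$.

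For $n\le10k$, the first expression attains the maximum, and
$$f(n)=\ell n^2+\tfrac g2\log n+O(k^2).$$
On $[k/10,10k]$, differencing the definition shows that $f$ has first differences $2\ell n+O(k)$ and second differences $2\ell+O(1)$. The affine function $s$ that agrees with $f$ at $a$ and $a+1$ is therefore
$$s(n)=(2+o(1))k\ell n-(\tfrac12+o(1))k^2\ell .$$
We bound $f-s$ at integers in three ranges.

- On $[k/10,10k]$, the second differences give $f(n)-s(n)\ge\frac\ell2(n-a)(n-a-1)\ge0$.
- For $n<k/10$, we have $f(n)\ge-O(k^2)$ and $s(n)\le-\frac14k^2\ell$.
- For $n>10k$, we have $f(n)\ge3k\ell n$. To see this, use the first expression in the maximum for $n\le k^{3/2}$, and the second for larger $n$.

In the last two ranges, $f-s\ge ck^2\ell$.

The sum $\sum_Rs(n_R)$ depends only on $b$ and $g$. Consequently, any equitable step as in part 3 satisfies
$$0\le\text{its excess}\le\text{excess of }(n,W)+O(g)-\sum_R(f-s)(n_R).$$
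This proves part 3. It also gives $\sum_R(f-s)(n_R)=O(k^2)$, so $|n_R-a|=O(k/\sqrt\ell)$ for every $R$. This proves part 2.

**Lazy steps.** Take a lazy step, whose excess we may assume is at most $b$. Continue with zero-excess steps, and let $b'$ be the number of blocks just before the first non-lazy one. By (7), all these steps together have $\sum I=O(k^4\ell)$.

By (5), reaching a level of $b''$ blocks costs at least $c(b-b'')\sqrt{b''}$. No level can therefore lie in $(b/4,b/2]$. A lazy step cannot jump over this interval, so $b'>b/2$ and $m:=b-b'=O(b^{5/6}\ell)$. Again by (5), the lazy steps down to $b'$ cost at least $c(m\sqrt b+b)$.

At $b'$, the non-lazy case provides an equitable step with $(1+o(1))k^2$ groups, uniform $W$, and excess $O(k^2)$. Add $m$ blocks to it one at a time, keeping it equitable and keeping $W$ fixed. Each addition increases $I$ by $O(k\ell)$. Hence $u(b)\le u(b')+O(k^2+mk\ell)$. The original step therefore has excess at least
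$$c(m\sqrt b+b)-O(k^2+mk\ell)\ge cb/2.\qquad∎$$

### B.3 Propagating Balance

The *spread* of a family of weights is $\log(\max_r w_r/\min_r w_r)$. Call a probability vector on $b$ blocks *balanced* if its spread is at most $2b^{-1/2}$. An equitable step with $g\sim k^2$ increases the spread by at most $1/\lfloor b/g\rfloor\sim g^{-1/2}$. For large $b$, it therefore maps balanced weights to balanced weights.

**Lemma 10.** Balanced weights on $b$ blocks admit a hierarchy of cost at most $u(b)+Cb^{2/3}$.

*Proof.* For large $b$, take $g$ from a zero-excess step. Sort the blocks by weight and cut the list into $g$ equitable groups. By Lemma 9, the excess is $O(k^2)$.

The spreads $\eta_R$ within the groups sum to at most $2b^{-1/2}$. By Hoeffding's lemma, the logarithm of the ratio of arithmetic to geometric mean in $R$ is at most $\eta_R^2/8$. Thus $H=O(bk\sum_R\eta_R^2)=O(k)$.

The new weights are balanced, so we can repeat. Once boundedly many blocks remain, merge them at bounded cost. The errors in (6) decrease at least geometrically and sum to $O(b^{2/3})$. ∎

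**Lemma 11.** For balanced weights and large $b$, the first step of every optimal hierarchy is equitable and has $g\sim b^{2/3}$.

*Proof.* By (6) and Lemmas 9 and 10, the first step has $g\sim k^2$ and all $n_R\sim k$. Write $B_1=b$, $B_2=g$, $B_3,\dots$ for the level sizes.

**Gain from one move.** Suppose $n_R-n_S=\delta\ge2$, and move one block from $R$ to $S$. We claim that the cost of the first step drops by at least $(\delta-1)\ell$.

First,
$$\sum_{r\in R}\log\frac{\bar w_R}{w_r}=\min_{\mu>0}\sum_{r\in R}\Bigl(\frac{w_r}\mu-1-\log\frac{w_r}\mu\Bigr).$$
Keeping the old minimizers and using balance shows that $H$ increases by at most $O(1)$.

Next, write $t(n_R)\lambda(W_R)=\varphi(n_R)+t(n_R)\rho_R$, where
$$\varphi(n)=t(n)\log(\theta b/n),\qquad\rho_R=\log(1+W_R/\theta)-\log(b\bar w_R).$$
We have $\rho_R=O(b^{-1/2})$, and the move changes it by $O(b^{-1/2}/k)$. So $t(n_R)\rho_R$ changes by $o(1)$, and likewise for $S$. Since $\varphi''=2\ell+O(1)$ near $k$, the sum $\varphi(n_R)+\varphi(n_S)$ drops by $(\delta-1)(2\ell+O(1))$.

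Finally, by (1), $\Psi$ changes by
$$\frac{g-1}2\log\Bigl(1+\frac{\delta-1}{n_Rn_S}\Bigr)+O(1)=O(\delta).$$
The terms $\beta$ and $\Pi$ change by $O(1)$. This proves the claim.

**Control of the upper levels.** Repeated moves from a largest to a smallest group produce an equitable first step of no greater cost. Its weights are balanced, so Lemma 10 completes it at cost at most $u(g)+Cg^{2/3}$. By optimality, the later steps of the *original* hierarchy also cost at most this much. By (6), their excesses sum to $O(g^{2/3})$.

Lemma 9 now gives $B_3\sim g^{2/3}$, and every third-level block has $(1+o(1))g^{1/3}$ children. All weights at levels $j\ge3$ are thus at least $(1-o(1))/B_3$.

We also have $\sum_{j\ge3}B_j=O(B_3)$. Indeed, the large level sizes that precede lazy steps sum to $O(g^{2/3})$ by part 1 of Lemma 9. Those that precede non-lazy steps decrease geometrically, and the bounded ones contribute $O(1)$.

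**Loss at the upper levels.** Suppose the largest and smallest group sizes of the original first step differ by $\delta\ge2$. Make one move between these groups and keep all later groupings. In later steps only $H$ and the terms $t\lambda$ change. At each level, at most two weights change, each by $O(1/b)$. We bound the derivatives along the straight line between the old and new weights.

For step $j$,
$$\frac{\partial H}{\partial w_r}=(B_j+1)\Bigl(\frac1{\bar w_R}-\frac1{w_r}\Bigr).$$
At $j=2$, all weights are $(1+O(\delta/k))/g$, so this is $O(g^2\delta/k)=O(b\delta)$. For $j\ge3$, it is $O(B_jB_3)$. Moreover, $|t(n_R)\lambda'(W_R)|\le n_R^2/W_R$. This is $O(B_3^2)$ at $j=2$ and $O(B_jB_3)$ for $j\ge3$.

The later steps therefore lose $O(\delta+B_3^2/b)$ in total, which is $O(\delta)$ because $B_3^2\sim b^{8/9}$. For large $b$ this is less than the gain $(\delta-1)\ell$, contradicting optimality. ∎

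### B.4 Proof of Theorem 5

By Propositions 3 and 4, it suffices to consider optimal hierarchies for the uniform weights on $B$ blocks. These weights are balanced. The part of an optimal hierarchy above any level is optimal for that level's weights. Lemma 11 therefore applies repeatedly as long as $B_j\ge b_0$, which proves the claims about individual steps.

Now fix $\varepsilon=1/2$ and take $b_0$ large. Up to and including the first level below $b_0$, we have
$$\bigl|\log B_j-(2/3)^{j-1}\log B\bigr|\le3\log2.$$
That level has index $\log_{3/2}\log B+O(1)$, and fewer than $b_0$ levels follow it. ∎

The two-level hierarchy costs $t(B)\lambda(1)+O(B)$, whereas the optimum costs $O(B^{4/3}\log B)$. This gives the gap stated in Section 3.2.

## C Proofs beyond Flat Models

### C.1 Proof of Theorem 6

Consider a step from $b$ blocks to $g$ groups, and a group $R$ of $m$ blocks. We show that $m\le C\sqrt{g\Lambda}$. Since $\Lambda\ge\log B\ge\log 2$, we may assume that $m$ is large in terms of $\gamma$.

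**Splitting the group.** The diagonal cell of $R$ has $n=\binom{m+1}2$ entries and $x\ge mB\ge n$ edges. At least $\gamma x$ of these edges lie inside single blocks. Let $n'=\lfloor m/2\rfloor\lceil m/2\rceil$. Averaging over bisections of $R$ gives one with
$$x'\le(1-\gamma)\,xn'\big/\tbinom m2\le(1-\gamma/2)\,xn'/n$$
crossing edges. Replace $R$ by its two halves and give them the same parent. If $g=1$, add a new top level.

**Savings at this step.** Splitting a cell changes its cost by the logarithm of the probability that a uniform composition has the prescribed subtotals. Represent compositions by stars and bars, and put $\rho=B^2/(1+x_{\min})$.

In each of the $g-1$ off-diagonal cells of $R$, the subtotals force a specified position to hold a bar. This has probability at most $\rho$.

In the diagonal cell, list the crossing entries first. The subtotals force two specified bars, which has probability at most $\rho^2$. Given these, the first $n'+x'-1$ positions must hold $n'-1$ bars. The number of bars there is hypergeometric, with mean at most
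$$(n'+x')\frac n{n+x}\le(1-\gamma/4)n'.$$
Chernoff bounds hold for sampling without replacement [9], so this event has probability at most $e^{-cm^2}$.

**Additional costs.** The next step has $g+1$ more entries. Each costs at most $\log(1+M)$, because $Q(n+1,x)/Q(n,x)=1+x/n$. The partition costs increase by at most $m+C\log B$. Optimality therefore requires
$$cm^2\le(g+1)\log\bigl(\rho(1+M)\bigr)+m+C\log B\le Cg\Lambda+m .$$
Thus $m\le C\sqrt{g\Lambda}$. Summing over groups gives $b\le Cg^{3/2}\Lambda^{1/2}$, which is the first claim.

With $A=\log(C^2\Lambda)>0$, this inequality reads $\log B_j+A\le\frac32(\log B_{j+1}+A)$. Hence $\log B\le(3/2)^{L-1}A$, which gives the second claim. ∎

### C.2 Proof of Theorem 7

By Proposition 4, we work with $J$ and the limit array. We may assume that $B$ is large.

**Upper bound.** Order the leaves so that every subtree is an interval. Cut the list into $g=\lceil B^{2/3}\rceil$ equitable intervals, and then merge these in a single step. On both levels, the entries vary by a factor $B^{O(1)}$.

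A cell contributes to $D$ at most $n_\alpha$ times the spread of its entries. For intervals $R<S$, no entry of cell $(R-1,S+1)$ exceeds any entry of cell $(R,S)$. The spreads of the off-diagonal cells therefore sum to $O(\log B)$ along each of the at most $2g$ antidiagonals. Each diagonal cell has spread $O(\log B)$. Since $n_\alpha=O(B^{2/3})$, the first step has $D=O(B^{4/3}\log B)$. All other terms in the two steps are $O(g^2\log B)$. The optimal cost is thus $O(B^{4/3}\log B)$.

**Lower bound.** Consider the diagonal cell $\alpha$ of a group of $m\ge2$ blocks in any step. Its distortion is $n_\alpha$ times the Kullback–Leibler divergence of the uniform distribution from $(y_i/y_\alpha)_{i\in\alpha}$. The $m$ diagonal entries have mass $2/(m+1)$ under the former and at least $\gamma$ under the latter. For large $m$, Pinsker's inequality gives distortion at least $cm^2$. For bounded $m$, we have $\psi(n_\alpha)\ge cm^2$.

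Hence (5) holds with $J$ in place of $I$. Summing it over the steps up to level $j$ gives
$$c(B-B_j)\sqrt{B_j}\le CB^{4/3}\log B .$$
The two alternatives follow according to whether $B_j\ge B/2$ or $B_j<B/2$. ∎

### C.3 Proof of Theorem 8

Let $s_j(v)$ be the number of nodes in the level-$j$ block of $v$. Let $x_j(uv)$ be the value of the level-$j$ entry containing the edge $uv$. Then
$$x_j(uv)\le\Delta\min(s_j(u),s_j(v)).$$
Since degrees lie between $1$ and $\Delta$, Stirling's formula gives
$$\Sigma_0=N\log N-\sum_v\log s_1(v)+\sum_{uv\in E}\log\frac{s_1(u)s_1(v)}{x_1(uv)}+O(N).\tag{10}$$

**(1) Lower bound.** Fix a rooted spanning tree, and let $E'$ contain the other $M-N+1$ edges. Put
$$\sigma_j(uv)=\log\max(s_j(u),s_j(v)),\qquad S_j=\sum_{uv\in E'}\sigma_j(uv).$$
Each edge contributes at least $\sigma_1(uv)-\log\Delta$ to (10). Charging each non-root node to its parent edge gives
$$\Sigma_0\ge N\log N+S_1-CN.\tag{11}$$

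For step $j$, let $n(v)$ be the number of blocks in the group of $v$, and put $\rho(v)=s_{j+1}(v)/(n(v)s_j(v))$. Summing block by block shows that $\sum_v\rho(v)=N$. The cell $\alpha$ of an edge $uv$ has $n_\alpha\ge n(u)n(v)/2$. Using $\log\rho\le\rho$, we obtain
$$\log\frac{n_\alpha}{x_\alpha}\ge\sigma_{j+1}(uv)-2\sigma_j(uv)-\rho(u)-\rho(v)-\log(2\Delta).$$
Since $\log Q(n,x)\ge x\max(0,\log(n/x))$, summing over $E'$ gives $\Sigma_j\ge S_{j+1}-2S_j-CN$. Also $\Sigma_j\ge0$, so
$$\Sigma\ge\Sigma_0+\sum_{j=1}^{L-1}2^{-j}\Sigma_j\ge N\log N+2^{1-L}S_L-CN.$$
Finally, $S_L=(M-N+1)\log N$.

**(2) Upper bound.** An $m$-node graph without a $K_h$ minor has a set of at most $h^{3/2}\sqrt m$ nodes whose removal leaves components of at most $2m/3$ nodes [10]. Assign these components to the two halves of a bisection, and recurse on the one that does not fit. With bounded degree, this gives a bisection cutting $O(\sqrt m)$ edges. Repeated bisection down to blocks of size $\Theta(s)$ therefore cuts $O(N/\sqrt s)$ edges.

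Put $s_j=N^{2^{j-L}}$, so that $s_{j+1}=s_j^2$ and $s_1\ge\log N$. Let level $j$ be the partition after $\lfloor\log_2(N/s_j)\rfloor$ rounds of bisection.

In (10), the edges inside a block $r$ contribute at most $x_{rr}\log|r|+|r|$. The cut edges contribute $O(N\log s_1/\sqrt{s_1})$. Hence
$$\Sigma_0\le N\log N+(M-N)\log s_1+CN.$$

Step $j$ has $O(N/s_j^2)$ diagonal cells, each with $n_\alpha+x_\alpha=O(s_j^2)$. Its off-diagonal cells contain $O(N/s_j)$ edges in total. The bounds $\log Q(n,x)\le n+x$ and $\log Q(n,x)\le x\log n$ show that both kinds of cell cost $O(N)$. Also $\Pi_j=O(B_j\log N)=O(N)$. Summing over the steps proves the claim.

**(3) The fit.** Use part 2 with the largest admissible depth. This depth is $O(\log\log N)$ and has $s_1<\log^2N$. Every fit therefore satisfies $\Sigma\le N\log N+CN\log\log N$.

Part 1 then gives $2^{1-L}\varepsilon\log N\le C\log\log N$, which is the bound on depth. By (11), $S_1\le CN\log\log N$. At least half of the edges in $E'$ therefore have both endpoints in blocks of size at most $(\log N)^C$. Since $|E'|\ge\varepsilon N$, these edges cover at least $\varepsilon N/\Delta$ nodes, which gives the bound on the count. ∎
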